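# The Information Bound for Distributed Selective Inference in Quantile Regression with Many Machines

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Each of $K$ machines applies a common selection rule to its own $m$ observations, and a central machine holds out a non-vanishing fraction of the i.i.d. sample. We study confidence intervals for a selected quantile regression coefficient that cover conditionally on all local selections. The selected model has bounded size, the distribution is restricted only by moment and density conditions, and $K\to\infty$ at an arbitrary rate relative to $m$. We prove that the information bound for this problem is $\langle\psi,(I-\alpha Q)^{-1}\psi\rangle$. Here $\psi$ is the ordinary influence function, $\alpha$ is the fraction of data used for selection, and the operator $Q$ measures what one local selection reveals. We then construct an interval by exchanging observations with the holdout in ways that preserve the selections. It is asymptotically valid uniformly over all finite-valued rules, all selection outcomes and all ambient dimensions. It attains the bound under a complexity condition that holds for every rule with $o(K)$ outcomes, and this order cannot be improved in general. The efficient version pools raw data within groups of machines. A version that transmits only summaries has the same validity and an explicit, generally larger, variance.

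## 1 Introduction

Selective inference asks for coverage conditional on the outcome of model selection [11,16]. Data splitting achieves this for any selection rule, but it discards the data used for selection. Data carving [6] and randomized selection [22] recover part of the discarded information. Fithian, Sun and Taylor [6] introduced the leftover Fisher information and derived optimal selective tests in exponential families. Outside parametric models, the usual approach is to pass to a Gaussian limit for the statistics that drive the selection [12,18,20]. Wang, Panigrahi and He [24] follow this approach for smoothed quantile regression.

Liu and Panigrahi [13] brought carving to distributed data. In their design, local machines select variables and a central machine keeps a holdout sample. Yuan, Teng and Zhou [25] adapted the design to quantile regression by means of the surrogate responses of [4]. Both analyses fix the number of machines and the dimension, use the optimality conditions of the Lasso, and approximate a Gaussian selective likelihood. The simulations in [25] give intervals much shorter than those of splitting, but with coverage that is below the nominal level and falls as machines are added.

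This leaves open how much of the gain over splitting a valid method can keep. With many machines, a Gaussian approximation on each machine cannot settle the question. Its error may accumulate across machines, as bias does in divide-and-conquer inference [1], and it is unavailable when local samples are small. We are not aware of an efficiency theory for this problem that covers an unknown distribution and a general selection rule.

This paper makes three contributions, all for $K\to\infty$ and selected models of bounded size. First, we give an interval that reuses the local data and is asymptotically valid for every selection rule and every outcome, however improbable (Theorem 1). The local sample size may stay bounded, and the selected model may be misspecified. Second, we prove a lower bound on the length of every conditionally valid interval (Theorem 2). Our interval attains it under a complexity condition on the rule (Theorem 3), and some such condition is necessary (Proposition 4). Third, we find the worst case of the bound over rules with a fixed number of outcomes as $m\to\infty$ (Theorem 4). For a yes-or-no vote, the efficient interval is asymptotically less than $1.66$ times as long as the unadjusted full-sample interval, for every fixed holdout fraction.

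Several ingredients have earlier sources. Averaging a holdout estimator over splits that reproduce the selection is the Rao–Blackwell idea of [5,6,19]. Starting a Markov chain at the observed data to obtain exact stationarity is due to Besag and Clifford [2], and inference from independent group estimates is studied in [9]. For $m=1$ our model is a biased sampling model in the sense of [7]. For $m>1$, selection acts on whole samples whose members have a common law, and this structure produces the resolvent in the bound.

Section 2 introduces the model, the operator $Q$ and the exchange chain. Section 3 gives the procedure and the main theorems. Section 4 treats examples analytically, and Section 5 discusses limitations. The proofs are in the Appendix.

## 2 Distributed Quantile Regression and the Exchange Chain

We write $|\cdot|$ for the Euclidean norm, the size of a set or the length of an interval. For a law $P$, we write $Pu=\int u\,dP$, and $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $L^2$. The standard normal distribution function is $\Phi$. The level $1-\delta$ is fixed, and $z=\Phi^{-1}(1-\delta/2)$.

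The observations $Z_i=(Y_i,X_i)\in\mathbb R\times\mathbb R^p$ are i.i.d. with law $P$. Local machine $k\in\{1,\dots,K\}$ holds a sample $D_k$ of size $m$. The central machine holds $n_0$ observations, called the holdout. Put
$$n=n_0+Km,\qquad \alpha=Km/n,\qquad \alpha_0=1-\alpha .$$
All limits are taken as $K\to\infty$, with $\alpha$ in a compact subset of $(0,1)$. The quantities $m$, $p$, $P$ and the selection rule may change with $K$.

A *selection rule* is a measurable, finite-valued function $S$ of $m$ observations that is symmetric in its arguments. Examples are the support or signed support of the quantile Lasso, or of the surrogate Lasso of [25]. Machine $k$ reports $S_k=S(D_k)$. A model $E\subseteq\{1,\dots,p\}$ and an index $j\in E$ are then chosen as arbitrary functions of $\mathbf S=(S_1,\dots,S_K)$, for instance by union or by voting. Inference is conditional on $\mathbf S$.

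Fix $\tau\in(0,1)$ and let $\rho_\tau(u)=u\{\tau-\mathbb I(u\le0)\}$. The target is coordinate $j$ of
$$\beta_E(P)=\arg\min_b\ \mathbb E\{\rho_\tau(Y-X_E^\top b)-\rho_\tau(Y)\},$$
as in [24]. It equals the true coefficient when the linear quantile model holds and $E$ contains its support. Let $f(y\mid x)$ be the conditional density of $Y$ given $X_E$, and define
$$\varphi_b(Z)=X_E\{\tau-\mathbb I(Y\le X_E^\top b)\},\qquad J=\mathbb E\{f(X_E^\top\beta_E\mid X_E)X_EX_E^\top\},$$
$$\psi=e_j^\top J^{-1}\varphi_{\beta_E},\qquad \sigma^2=\|\psi\|^2 .$$

**Assumption 1.** For a constant $C_0$, the minimizer $\beta_E$ exists, $|E|\le C_0$, $\mathbb E|X_E|^4\le C_0$, $J\succeq C_0^{-1}I$, $f\le C_0$, and
$$|f(y\mid x)-f(y'\mid x)|\le C_0\big(|y-y'|+K^{-1/4}\big).$$

We denote this class of laws by $\mathcal P_E(C_0)$. The term $K^{-1/4}$ weakens the usual Lipschitz condition so that the class contains the perturbations used in the lower bound. On this class, $P\psi^4$ is bounded and $\sigma^2$ is bounded away from zero. On the $\sqrt n$ scale, the unadjusted full-sample estimator has asymptotic variance $\sigma^2$, and splitting has variance $\sigma^2/\alpha_0$.

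Let $D=(Z_1,\dots,Z_m)$ be a generic local sample, and write $S=S(D)$. For centered $u\in L^2(P)$, define
$$\gamma_u(s)=\mathbb E\Big\{\sum_{i=1}^m u(Z_i)\,\Big|\,S=s\Big\},\qquad (Qu)(Z_1)=\mathbb E\{\gamma_u(S)\mid Z_1\}.$$
By symmetry, $\langle v,Qu\rangle=m^{-1}\mathbb E\{\gamma_v(S)\gamma_u(S)\}$. Thus $Q$ is self-adjoint and $0\preceq Q\preceq I$. The form $\langle u,Qu\rangle$ is the Fisher information per observation that $S$ carries in direction $u$. Put
$$h=(I-\alpha Q)^{-1}\psi,\qquad V=\langle\psi,h\rangle,\qquad r(D)=\sum_{i=1}^m h(Z_i)-\gamma_h(S). \tag{1}$$
Then $\sigma^2\le V\le\sigma^2/\alpha_0$. None of the objects in (1) has to be estimated.

Divide the machines into $G$ groups of size $g$, and give each group its own share of $N_0=n_0/G$ held-out observations. Each group then has $N=n/G$ observations. We assume that these numbers are integers. Otherwise one leaves out fewer than $G$ machines and fewer than $G$ held-out observations, which changes $n$, $\alpha$ and $V$ by factors $1+o(1)$ when $G=o(K)$.

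The *exchange chain* runs independently in each group and starts from the observed data. One step is as follows.

1. Choose a machine $k$ of the group uniformly at random.
2. Permute uniformly at random the $N_0+m$ observations currently in the group's holdout and in $D_k$. Repeat until the new $D_k$ satisfies $S(D_k)=S_k$.

We use the states at times $t=0,\dots,T-1$. Let $\mathbb P_{\ell,t}$ be the empirical law of the holdout of group $\ell$ at time $t$, and put
$$\bar{\mathbb P}_\ell=\frac1T\sum_{t=0}^{T-1}\mathbb P_{\ell,t},\qquad R_\ell=\sqrt N\,\bar{\mathbb P}_\ell\psi .$$

**Proposition 1.** *Conditionally on any outcome $\mathbf S=\mathbf s$ of positive probability, the groups are independent, and at every time $t$ the holdout of each group is an i.i.d. sample from $P$. If the rule has $M$ outcomes, one step evaluates it at most $M$ times in unconditional expectation.*

The proof is in Appendix A.1.

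The average $R_\ell$ is therefore free of selection bias. The next result bounds its variance without any assumption on how fast the chain mixes. For $a\ge m$, let $\mathcal M_a$ be the $\sigma$-field generated by the unordered collection of i.i.d. observations $Z_1,\dots,Z_a$, the first $m$ of which form $D$.

**Proposition 2.** *For every rule, $\mathbb ER_\ell^2\ge V$. If $N_0\ge2m$, then*
$$\mathbb ER_\ell^2\le V+C\Big(\Delta+\frac{\sigma^2}{g}+\frac{\sigma^2g}{T}\Big),\qquad \Delta=\frac1m\big\|\mathbb E\{r(D)\mid\mathcal M_{\lfloor N_0/2\rfloor+m},S\}\big\|^2, \tag{2}$$
*where $C$ depends only on the range of $\alpha$.*

The proof is in Appendix A.2. Since $\mathbb E(r\mid S)=0$, the term $\Delta$ measures how much more a selection reveals when one also knows a large pool from which the local sample was drawn.

## 3 Efficient Selective Inference for Distributed Quantile Regression

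The estimator takes one Newton step from the holdout fit, using scores averaged along the chain.

---

**Algorithm 1: Inference by exchange**

**Step 1. Local selection.** Machine $k$ sends $S_k$ to the central machine.

**Step 2. Aggregation and pilot fit.** The central machine chooses $E$ and $j$ from $\mathbf S$. Let $\mathbb P_0$ be the empirical law of the original holdout. The central machine computes the quantile regression estimator $\tilde\beta$ of $Y$ on $X_E$ from $\mathbb P_0$. With $b_n=n^{-1/4}$, it also computes Powell's estimator [21] and the plug-in variance,
$$\hat J=\frac1{2b_n}\mathbb P_0\big\{\mathbb I(|Y-X_E^\top\tilde\beta|\le b_n)X_EX_E^\top\big\},\qquad \hat\sigma^2=\mathbb P_0\big(e_j^\top\hat J^{-1}\varphi_{\tilde\beta}\big)^2 .$$
It broadcasts $E$ and $\tilde\beta$.

**Step 3. Exchange.** Group $\ell$ runs its chain and returns $A_\ell=\bar{\mathbb P}_\ell\varphi_{\tilde\beta}$.

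**Step 4. Interval.** Compute
$$\hat\beta=\tilde\beta+\hat J^{-1}\frac1G\sum_{\ell=1}^G A_\ell,\qquad \hat V=\max\Big\{\hat\sigma^2,\ \frac NG\sum_{\ell=1}^G\big(e_j^\top\hat J^{-1}A_\ell\big)^2\Big\}.$$
Report $\mathrm{CI}=\hat\beta_j\pm z(\hat V/n)^{1/2}$, or $\mathbb R$ if $\hat J$ is singular.

---

Step 3 needs the observations of a group, including its share of the holdout, to be available at one site. Corollary 1 below removes this requirement at a cost in variance.

**Theorem 1.** *Let $G\to\infty$, and let $m$, $g$ and $T$ be arbitrary. For every $C_0$,*
$$\liminf_{K\to\infty}\ \inf\ \Pr\nolimits_P\{\beta_{E,j}(P)\in\mathrm{CI}\mid\mathbf S=\mathbf s\}\ge1-\delta. \tag{3}$$
*The infimum is over all dimensions $p$, rules $S$, models $E$, indices $j\in E$, laws $P\in\mathcal P_E(C_0)$ and outcomes $\mathbf s$ of positive probability. Uniformly over the same range, $\hat V\le\sigma^2/\alpha_0+o_P(1)$ conditionally on $\mathbf S=\mathbf s$.*

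The proof is in Appendix A.3. Because (3) is uniform in $E$, $j$ and $\mathbf s$, it covers any way of choosing the target from the local selections. The last assertion says that the interval is asymptotically never longer than that of splitting.

We next bound the length of competing intervals. They may use all $n$ observations, unlimited communication and external randomization. In the next two theorems, $(P,E,j)$ is a deterministic sequence with $P\in\mathcal P_E(C_0)$. Let $\mathcal A$ be any set of outcomes with $\liminf\Pr_P(\mathbf S\in\mathcal A)>0$, such as the set on which $(E,j)$ is chosen.

**Theorem 2.** *Let the rule be arbitrary. Suppose that an interval $\mathrm{CI}'$ satisfies, for every sequence $P'\in\mathcal P_E(2C_0)$ and every $\epsilon>0$,*
$$\Pr\nolimits_{P'}\Big[\mathbf S\in\mathcal A,\ \Pr\nolimits_{P'}\{\beta_{E,j}(P')\in\mathrm{CI}'\mid\mathbf S\}<1-\delta-\epsilon\Big]\to0. \tag{4}$$
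*If $\Pr_P\{|\mathrm{CI}'|\le2c(V/n)^{1/2}\mid\mathbf S\in\mathcal A\}\to1$ for a constant $c$, then $c\ge z$.*

The proof is in Appendix A.4. Condition (4) asks for coverage only at typical outcomes, so it is weaker than (3).

Attaining the bound requires $\Delta\to0$ in (2). Let $\nu(s)=\Pr(S=s)$, and let $\hat\nu_a(s)=\Pr(S=s\mid\mathcal M_a)$ be the fraction of $m$-subsets of $Z_1,\dots,Z_a$ on which the rule returns $s$. Put $\Gamma_a=\hat\nu_a(S)/\nu(S)$.

**Assumption 2.** There are integers $N_1\ge m$ such that $N_1\Gamma_{N_1}/(gm)\to0$ in probability.

The assumption says that a selection does not identify the pool from which its sample came. The mean of $\log\Gamma_a$ is the mutual information between the two, a quantity also used in [3]. For a rule with $M$ outcomes, $\mathbb E\Gamma_m\le M$. Hence, if $M=o(K)$, Assumption 2 holds with $G=\lfloor(K/M)^{1/2}\rfloor$. In particular it holds for every variable selection rule when $p$ is fixed.

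**Theorem 3.** *Let $G\to\infty$. For every rule, the conditional coverage of $\mathrm{CI}$ given $\mathbf S$ tends to $1-\delta$ in probability. If also Assumption 2 holds and $T/g\to\infty$, then*
$$\frac{|\mathrm{CI}|}{2z(V/n)^{1/2}}\to1\quad\text{in probability}.$$
*Thus $\mathrm{CI}$ has the guarantee (3) and attains the lower bound of Theorem 2.*

The proof is in Appendix A.5. The number $T/g$ of steps per machine may diverge arbitrarily slowly. By Proposition 1, the expected cost is at most $MT/g$ evaluations of the rule per machine.

Suppose now that no raw data may be moved, and that $m$ divides $N_0$. The central machine cuts each share of the holdout into blocks of size $m$ and applies the rule once to each block. In the *block version* of the chain, the block in position $k$ is exchanged with one drawn uniformly from itself and the group's held-out blocks with the same outcome. The central machine can run this chain from the outcomes alone. In Step 3, machine $k$ sends only the sum of $\varphi_{\tilde\beta}$ over its sample. This takes three rounds, with $|E|$ numbers per machine in the last one.

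**Corollary 1.** *Theorem 1 holds for the block version. If $G\to\infty$, $T/g\to\infty$ and $g\,\nu(S)\to\infty$ in probability, then its variance estimate satisfies*
$$\hat V=\sigma^2+\frac{\alpha}{\alpha_0}\langle\psi,Q\psi\rangle+o_P(1). \tag{5}$$

The proof is in Appendix A.6. Formula (5) is the variance of Neyman's double sampling for stratification [17], with whole local samples as the units.

## 4 Examples

Assumption 2 does not require a fixed dimension, nor that different machines report the same outcome.

**Proposition 3.** *Assumption 2 holds in each of the following cases.*

*(i) Some set of $o(g)$ outcomes has probability tending to one.*

*(ii) $X=(X',X'')$, where $X''$ is a centered Gaussian vector of any dimension, independent of $(Y,X')$. The rule is $S=(S',S'')$. Here $S'$ depends on the $(Y_i,X_i')$ and takes boundedly many values, while $S''$ is a function of $\sum_i a_iX_i''/|a|$. The $a_i\in\{\tau,\tau-1\}$ are the residual scores of a local fit of $Y$ on $X'$. The entropy of $S''$ is at most $H$, where $1\le H\le m$ and $H=o(g)$.*

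The proof is in Appendix A.7. Case (i) covers a high-dimensional Lasso whose support, with probability tending to one, varies only in $b$ borderline variables with $2^b=o(g)$. Case (ii) covers score screening that reports up to $b$ irrelevant variables, when $b\log p=o(\min\{g,m\})$.

Some restriction on the rule is necessary.

**Proposition 4.** *Let $P\in\mathcal P_E(C_0)$ have uniformly bounded $X_E$ and a further covariate that is uniform on $[0,1]$ and independent of $(Y,X_E)$. Divide $[0,1]$ into $L$ equal cells, with $L/n\to\infty$. Let $S$ report the cells that this covariate occupies in the local sample. Then $V=\sigma^2$. Nevertheless, if an interval $\mathrm{CI}'$ satisfies (3) for this rule over $\mathcal P_E(2C_0)$ and*
$$\Pr\nolimits_P\{|\mathrm{CI}'|\le2c\sigma/\sqrt{n_0}\}\to1,$$
*then $c\ge z$.*

The proof is in Appendix A.8. In this example the selection is independent of all relevant variables under $P$, yet no uniformly valid interval improves on splitting. For $m=1$ the rule has $M=L$ outcomes, and $M/K$ may diverge arbitrarily slowly. The order $K$ in the condition $M=o(K)$ therefore cannot be increased.

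We finally compute the largest possible price of an $M$-valued selection. Let
$$q_M=\min_{c_1,\dots,c_M}\mathbb E\min_i(\xi-c_i)^2,\qquad \xi\sim N(0,1),$$
be the optimal quantization error of the normal law [14]. In particular, $q_2=1-2/\pi$.

**Theorem 4.** *Let $M$ be fixed and $m\to\infty$. Under Assumption 1, every rule with at most $M$ outcomes has*
$$V\le\frac{\sigma^2}{\alpha_0+\alpha q_M}+o(1).$$
*Equality holds for the rule that applies an optimal $M$-point quantizer to $\sum_{i\le m}\psi(Z_i)/(\sigma\sqrt m)$.*

The proof is in Appendix A.9.

For example, let $E$ be fixed, let each machine vote on whether variable $j$ matters, and report $\beta_{E,j}$ only if it receives enough votes. Whatever algorithm produces the votes, the limiting ratio of the efficient length to the unadjusted length is at most $(1-2\alpha/\pi)^{-1/2}<1.66$. The table gives the limiting ratios for the worst-case vote. Its last column uses $\alpha=8/9$, the allocation in the first simulation scenario of [25].

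| Method | Variance divided by $\sigma^2$ | Length ratio at $\alpha=8/9$ |
|---|---|---|
| Splitting | $1/\alpha_0$ | 3.00 |
| Block version | $1+2\alpha/(\pi\alpha_0)$ | 2.47 |
| Algorithm 1, and the lower bound | $1/(1-2\alpha/\pi)$ | 1.52 |

## 5 Discussion

With many machines, conditioning on the local selections removes the information $\alpha Q$ and leaves $I-\alpha Q$. Under Assumption 2, all of the remaining information can be used, without a description of the selection event and without a normal approximation on any machine. The only limit theorem that coverage needs for the local data is taken across groups whose contributions are exactly unbiased.

The results have several limits. They require $K\to\infty$, a holdout fraction bounded away from zero, and a selected model of bounded size. The lower bound concerns the nonparametric model, and a smaller bound may apply when the errors are known to be independent of the covariates, as in [25]. We have not studied finite-sample performance numerically. We also do not know whether $V$ can be attained for general rules when only low-dimensional summaries may be transmitted.

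## Appendix

Constants $C$ may change from line to line and do not depend on $K$, $m$, $p$ or the rule.

### A.1 Proof of Proposition 1

Consider one group, and let $\mathcal H$ denote its holdout positions. Let $\mathbb E_k$ be conditional expectation given the unordered observations in $\mathcal H\cup D_k$, the value $S_k$, and the other local samples. By exchangeability, the corresponding conditional law is uniform over the permutations that preserve $S_k$. A step at machine $k$ samples from exactly this law.

The chain therefore has transition operator $\mathcal T=g^{-1}\sum_k\mathbb E_k$ and is stationary for $P^{\otimes N}$. It also leaves the selections unchanged. Hence the state at time $t$ and the initial state have the same law given the selections. The initial holdout is i.i.d. and independent of the selections. The groups remain independent because $\{\mathbf S=\mathbf s\}$ is a product event.

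The number of trials in a step is conditionally geometric. Its mean is
$$\mathbb E\{1/\hat\nu_{N_0+m}(S)\}=\mathbb E\,\#\{s:\hat\nu_{N_0+m}(s)>0\}\le M.\qquad\square$$

### A.2 Proof of Proposition 2

The proof uses only that $\psi$ is centered and square integrable. In one group, define two functions of the state,
$$F=\frac{\sqrt N}{N_0}\sum_{i\in\mathcal H}\psi(Z_i),\qquad L=\frac1{\sqrt N}\Big\{\sum_{i\in\mathcal H}h(Z_i)+\sum_{k=1}^g r(D_k)\Big\}.$$
The time average of $F$ is $R=R_\ell$. The function $L$ is constant along the chain, because $\sqrt NL$ is the sum of $h$ over all observations of the group minus $\sum_k\gamma_h(S_k)$.

Since $\|r\|^2=m\langle h,(I-Q)h\rangle$, we have $\mathbb EL^2=\langle h,(I-\alpha Q)h\rangle=V$. By stationarity, $\mathbb E(RL)=\mathbb E(FL)=\langle\psi,h\rangle=V$. Hence
$$\mathbb ER^2=V+\mathbb E(R-L)^2, \tag{6}$$
which proves the lower bound.

*Step 1: decomposition.* Put $\Theta=(m/N_0)\sum_{i\in\mathcal H}(h-Qh)(Z_i)$. From $\psi=h-\alpha Qh$ and $gm/N_0=\alpha/\alpha_0$ we get
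$$\sqrt N(F-L)=\sum_k\{\Theta-r(D_k)\}.$$
Let $N'=\lfloor N_0/2\rfloor$. For $A\subset\mathcal H$ of size $N'$, let $U_{A,k}$ be the conditional mean of $r(D_k)$ given the unordered observations in $A\cup D_k$. Let $r_{A,k}$ be the conditional mean given these and $S_k$. Then $\|r_{A,k}\|^2=m\Delta$. Let $\bar r_k$ be the average of $r_{A,k}$ over all such $A$, and put $\zeta_k=\bar r_k-r(D_k)$. Thus
$$\sqrt N(F-L)=\sum_k\zeta_k+\sum_k(\Theta-\bar r_k). \tag{7}$$

*Step 2: the first sum averages out along the chain.* The definition of $r_{A,k}$ is unchanged if we also condition on all observations outside $A\cup D_k$. The resulting $\sigma$-field contains the one defining $\mathbb E_k$. Hence $\mathbb E_k\zeta_k=0$. Also $\|\zeta_k\|\le\|r\|$.

We use a variational argument in the style of [10]. Put $\zeta=\sum_k\zeta_k$. For every square-integrable function $\phi$ of the state, the Cauchy–Schwarz inequality gives
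$$\langle\zeta,\phi\rangle^2=\Big\{\sum_k\langle\zeta_k,(I-\mathbb E_k)\phi\rangle\Big\}^2\le g^2\|r\|^2\langle\phi,(I-\mathcal T)\phi\rangle .$$
Take $\phi=\sum_{t<T}\mathcal T^t\zeta$. As an average of orthogonal projections, $\mathcal T$ is positive semidefinite. Therefore
$$\langle\phi,(I-\mathcal T)\phi\rangle=\langle\phi,(I-\mathcal T^T)\zeta\rangle\le\langle\phi,\zeta\rangle,$$
and so $\langle\zeta,\phi\rangle\le g^2\|r\|^2$. The time average of $\zeta/\sqrt N$ thus has second moment at most
$$\frac{2\langle\zeta,\phi\rangle}{NT}\le\frac{2g^2m\|h\|^2}{NT}\le\frac{C\sigma^2g}{T}. \tag{8}$$

*Step 3: the second sum is small.* Given the holdout, the $\bar r_k$ are i.i.d. Hence
$$\Big\|\sum_k(\Theta-\bar r_k)\Big\|^2\le gm\Delta+g^2\|\mathbb E(\bar r_1\mid Z_{\mathcal H})-\Theta\|^2. \tag{9}$$

We use the following property of the Hoeffding decomposition. Suppose that a symmetric function of $a$ observations has pure degree $i$, and average it over all $a$-subsets of $a'\ge a$ observations. The result has pure degree $i$, and its squared norm is multiplied by
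$$\binom ai\Big/\binom{a'}i\in\Big[1-\frac{i(a'-a)}{a'},\ \Big(\frac a{a'}\Big)^i\Big]. \tag{10}$$
This follows from the orthogonality of a degenerate kernel evaluated on distinct $i$-subsets.

Let $w(Z_A)=\mathbb E(r_{A,1}-U_{A,1}\mid Z_A)$. It is symmetric and centered; call its Hoeffding components $w_i$. Let $\bar w_i$ be the symmetrization of $w_i$ over $A\cup D_1$. The variable $r_{A,1}-U_{A,1}$ is orthogonal to all symmetric functions of $A\cup D_1$, and its squared norm is at most $m\Delta$. By (10),
$$\|w_i\|^2=\langle r_{A,1}-U_{A,1},\,w_i-\bar w_i\rangle\le(m\Delta)^{1/2}(im/N')^{1/2}\|w_i\|.$$
Applying (10) again and using $N'/N_0\le1/2$, the average of $w(Z_A)$ over $A$ has squared norm at most
$$\sum_{i\ge1}\Big(\frac{N'}{N_0}\Big)^i\frac{im^2\Delta}{N'}\le\frac{4m^2\Delta}{N_0}. \tag{11}$$

It remains to treat the average over $A$ of $\mathbb E(U_{A,1}\mid Z_A)$. Let $\Theta_i$ be the average of the degree-$i$ component of $r$ over all $m$-subsets of $\mathcal H$. Since $\mathbb E(r\mid Z_1)=(h-Qh)(Z_1)$, we have $\Theta_1=\Theta$. Conditioning on $Z_A$ removes every degenerate term that involves $D_1$. The average in question is therefore
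$$\sum_{i=1}^m\lambda_i\Theta_i,\qquad \lambda_i=\binom{N'}i\Big/\binom{N'+m}i .$$
Here $0\le\lambda_i\le1$ and $1-\lambda_1\le2m/N_0$. By (10),
$$\Big\|\sum_i\lambda_i\Theta_i-\Theta\Big\|^2\le4(m/N_0)^2\|r\|^2. \tag{12}$$

By (11) and (12), the right side of (9) is at most $CN(\Delta+\sigma^2/g)$. Time averaging does not increase a second moment. Combining this bound with (6), (7) and (8) proves (2). $\square$

### A.3 Proof of Theorem 1

Take any sequence of the objects in the infimum, condition throughout on $\mathbf S=\mathbf s$, and write $\beta=\beta_E$. Put $\bar{\mathbb P}=G^{-1}\sum_\ell\bar{\mathbb P}_\ell$. By Proposition 1, $\bar{\mathbb P}$ is an average of empirical laws of i.i.d. samples of size $n_0$ from $P$.

Fix $B>0$. For $|b-\beta|\le B/\sqrt n$,
$$|\varphi_b-\varphi_\beta|\le\chi:=|X_E|\,\mathbb I\big(|Y-X_E^\top\beta|\le B|X_E|/\sqrt n\big),$$
and both $P\chi$ and $P\chi^2$ are $O(n^{-1/2})$. The coordinates of $\varphi_b-\varphi_\beta$ form VC-subgraph classes of bounded index. For such a class, the expected supremum of the empirical process is at most a constant times the $L^2$ norm of an envelope [23, Theorems 2.6.7 and 2.14.1]. By Jensen's inequality the same bound holds for $\bar{\mathbb P}$. Assumption 1 also gives $P\varphi_b=-J(b-\beta)+o(n^{-1/2})$ on the ball. Hence, for $\mathbb P\in\{\mathbb P_0,\bar{\mathbb P}\}$,
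$$\sup_{|b-\beta|\le B/\sqrt n}\sqrt n\,\big|\mathbb P\varphi_b-\mathbb P\varphi_\beta+J(b-\beta)\big|=o_P(1). \tag{13}$$

The vector $-\mathbb P_0\varphi_b$ is a subgradient of the holdout loss. By (13), $(b-\beta)^\top\mathbb P_0\varphi_b<0$ on the whole boundary of the ball, with probability close to one when $B$ is large. Convexity then gives $\tilde\beta-\beta=O_P(n^{-1/2})$.

With $\beta$ in place of $\tilde\beta$, the matrix $\hat J$ has mean $J+O(b_n+K^{-1/4})$ and entrywise variance $O\{1/(nb_n)\}$. On the ball, the substitution changes it by at most
$$b_n^{-1}\,\mathbb P_0\Big\{|X_E|^2\,\mathbb I\big(\big||Y-X_E^\top\beta|-b_n\big|\le B|X_E|/\sqrt n\big)\Big\},$$
which has mean $O\{1/(b_n\sqrt n)\}$. Thus $\hat J-J=o_P(1)$. Since $P(|X_E|\chi)\to0$ and fourth moments are bounded, also $\hat\sigma^2-\sigma^2=o_P(1)$. Now (13) gives
$$\sqrt n(\hat\beta_j-\beta_j)=G^{-1/2}\sum_\ell R_\ell+o_P(1). \tag{14}$$

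By Proposition 1 and Jensen's inequality, the $R_\ell$ are independent and centered, with second moments at most $\sigma^2/\alpha_0$ and bounded fourth moments. Put $v(\mathbf s)=G^{-1}\sum_\ell\mathbb E(R_\ell^2\mid\mathbf S=\mathbf s)$. Then $G^{-1}\sum_\ell R_\ell^2=v(\mathbf s)+o_P(1)$.

When $\tilde\beta$ lies in the ball, $|A_\ell-\bar{\mathbb P}_\ell\varphi_\beta|\le\bar{\mathbb P}_\ell\chi$. Moreover,
$$N\,\mathbb E(\bar{\mathbb P}_\ell\chi)^2\le N(P\chi)^2+\frac N{N_0}P\chi^2=O(G^{-1}+n^{-1/2}),\qquad N\,\mathbb E|\bar{\mathbb P}_\ell\varphi_\beta|^2=O(1).$$
It follows that
$$\hat V=\max\{\sigma^2,v(\mathbf s)\}+o_P(1). \tag{15}$$
Along any subsequence on which $\sigma^2$ and $v(\mathbf s)$ converge, Lyapunov's theorem shows that (14) has a centered normal limit with variance $\lim v(\mathbf s)$, possibly zero. Together with (15) and $v(\mathbf s)\le\sigma^2/\alpha_0$, this proves both assertions. $\square$

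### A.4 Proof of Theorem 2

Call a sequence of centered functions $u$ *moderate* if $\|u\|=O(1)$ and $\sup|u|=O(\sqrt m)$. For such $u$, the sum $m^{-1/2}\sum_{i\le m}u(Z_i)$ has bounded terms and bounded variance. Its moment generating function is therefore bounded at each fixed argument. By Jensen's and Hölder's inequalities, the same holds for $\gamma_u(S)/\sqrt m$ and for $r_u/\sqrt m$, where $r_u=\sum_{i\le m}u(Z_i)-\gamma_u(S)$.

**Lemma 1.** *If $P\psi^4=O(1)$, then for every $\eta>0$ there is a moderate $u$ with $\|u-h\|\le\eta$.*

*Proof.* Say that a sequence is approximable if it has this property. Clipping and centering show that $\psi$ is approximable.

Let $u$ be moderate. Clipping $\gamma_u$ at $\pm B\sqrt m$ changes it by $O(\sqrt m/B)$ in $L^2$, by the fourth moment bound. On symmetric functions of $D$, the map $\gamma\mapsto\mathbb E(\gamma\mid Z_1)-\mathbb E\gamma$ has $L^2$ norm at most $m^{-1/2}$, by Bessel's inequality. Hence $Qu$ is within $O(1/B)$ of a centered function bounded by $2B\sqrt m$.

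Since $Q$ is a contraction, it preserves approximability. The lemma follows because $h=\sum_{i\ge0}\alpha^iQ^i\psi$ converges uniformly in $K$. $\square$

For moderate $u$ and fixed $t$, let $dP_t\propto e^{tu/\sqrt n}\,dP$. Then $dP_t/dP=1+O(K^{-1/2})$ uniformly, and the conditional density of $Y$ given $X_E$ changes by a factor of the same form. Consequently, uniformly for $b-\beta_E=O(n^{-1/2})$,
$$\sqrt n\,P_t\varphi_b=tP(u\varphi_{\beta_E})-J\sqrt n(b-\beta_E)+o(1).$$
Apply the convexity argument of Appendix A.3 on small spheres around the zero of the leading terms. It gives
$$\beta_{E,j}(P_t)=\beta_{E,j}(P)+\frac{t\langle\psi,u\rangle+o(1)}{\sqrt n}. \tag{16}$$
The matrix $J$ changes by $o(1)$ and the conditional density by $o(K^{-1/4})$. Thus $P_t\in\mathcal P_E(2C_0)$ for large $K$.

**Lemma 2.** *Let $u$ be moderate with $\langle\psi,u\rangle\to a>0$, and let $\mathbf s$ be a sequence of outcomes. Let $W$ be $n^{-1/2}\sum_{i\le n}u(Z_i)$ minus its conditional mean given $\mathbf S=\mathbf s$ under $P$. Suppose that, for some $v>0$ and every rational $t$,*
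$$\mathbb E_P(e^{tW}\mid\mathbf s)\to e^{t^2v/2},\qquad \liminf\Pr\nolimits_{P_t}\{\beta_{E,j}(P_t)\in\mathrm{CI}'\mid\mathbf s\}\ge1-\delta .$$
*If $\Pr_P(|\mathrm{CI}'|\le2w/\sqrt n\mid\mathbf s)\to1$ for a constant $w$, then $w\ge za/\sqrt v$.*

*Proof.* Given $\mathbf S=\mathbf s$, the likelihood ratio of $P_t$ to $P$ for the whole sample is exactly
$$\mathcal L_t=e^{tW}/\mathbb E_P(e^{tW}\mid\mathbf s).$$
The hypothesis implies that $W\Rightarrow N(0,v)$ and that $\mathcal L_t$ is bounded in $L^2$. The length restriction therefore also holds under $P_t$ with conditional probability tending to one.

Fix a rational $\omega>2w/a$ and an integer $B$, and let $t_i=i\omega$ for $1\le i\le B$. By (16), the events
$$\{\beta_{E,j}(P_{t_i})\in\mathrm{CI}',\ |\mathrm{CI}'|\le2w/\sqrt n\}$$
are disjoint for large $K$. Summing their conditional probabilities under the respective laws gives
$$B(1-\delta)\le\lim\mathbb E_P\big(\max_i\mathcal L_{t_i}\mid\mathbf s\big)=1+(B-1)\{2\Phi(\omega\sqrt v/2)-1\}.$$
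The last expression is the integral of the maximum of the densities of $N(t_iv,v)$. Letting $B\to\infty$ gives $\omega\sqrt v\ge2z$. Now let $\omega\downarrow2w/a$. $\square$

To prove the theorem, take $u$ from Lemma 1 with $\eta$ small. Pass to a subsequence on which
$$V\to V_\infty,\qquad\langle\psi,u\rangle\to a,\qquad\langle u,(I-\alpha Q)u\rangle\to v.$$
Both $a$ and $v$ equal $V_\infty+O(\eta)$.

Put $\xi_k=\mathbb E\{e^{tr_u(D_k)/\sqrt n}\mid S_k\}-1$. These variables are i.i.d. and nonnegative. Since $\mathbb E(r_u\mid S)=0$ and $r_u/\sqrt m$ has bounded exponential moments,
$$\mathbb E\xi_k=\frac{t^2\|r_u\|^2}{2n}+O(K^{-3/2}),\qquad\mathbb E\xi_k^2=O(K^{-2}).$$
Hence $\sum_k\log(1+\xi_k)=t^2\alpha\langle u,(I-Q)u\rangle/2+o_P(1)$. The holdout contributes $t^2\alpha_0\|u\|^2/2+o(1)$ to the logarithm of the moment generating function. By conditional independence of the machines, $\mathbb E_P(e^{tW}\mid\mathbf S)\to e^{t^2v/2}$ in probability.

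Next, $P(dP/dP_t)=1+O(1/n)$, so $P^{\otimes n}$ is contiguous to $P_t^{\otimes n}$. The exceptional outcomes in (4) for $P'=P_t$ thus have vanishing probability under $P$ as well.

Since $\Pr_P(\mathbf S\in\mathcal A)$ is bounded away from zero, a diagonal argument over rational $t$ gives outcomes $\mathbf s\in\mathcal A$ that satisfy all hypotheses of Lemma 2, for any $w>c\sqrt{V_\infty}$. Therefore $c\sqrt{V_\infty}\ge za/\sqrt v$. As $V_\infty$ is bounded away from zero, $c\ge z-O(\eta)$. Let $\eta\to0$. $\square$

### A.5 Proof of Theorem 3

The variable $v(\mathbf S)$ is an average of $G$ i.i.d. bounded terms with mean $\mathbb ER_1^2\ge V\ge\sigma^2$. Relations (14) and (15) hold uniformly in $\mathbf s$. They give the assertion on coverage, together with $\hat V=\mathbb ER_1^2+o_P(1)$.

Now suppose that Assumption 2 holds. Since $\Pr(\Gamma_{N_1}\le1/2)\le1/2$, the assumption forces $N_1=o(gm)$, and hence $g\to\infty$. By Proposition 2 it remains to show that $\Delta\to0$.

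Put $a=\lfloor N_0/2\rfloor+m$, which is of order $gm$. Let $r'$ be a symmetric function of $D$ with $|r'|\le1$ and $\mathbb E(r'\mid S)=0$. We claim that, for every $b>0$,
$$\mathbb E\big|\mathbb E(r'\mid\mathcal M_a,S)\big|\le(2bN_1/a)^{1/2}+2\Pr(\Gamma_{N_1}>b). \tag{17}$$

The left side equals $\sum_s\mathbb E|U_a(s)|$, where $U_a(s)=\mathbb E\{r'\,\mathbb I(S=s)\mid\mathcal M_a\}$ is a centered U-statistic. Given $\mathcal M_a$, it is the conditional mean of the average of $\lfloor a/N_1\rfloor\ge a/(2N_1)$ independent copies of $U_{N_1}(s)$, computed on disjoint subsets. It suffices to bound the absolute mean of that average.

We have $|U_{N_1}(s)|\le\hat\nu_{N_1}(s)$. Split each copy according to whether $\hat\nu_{N_1}(s)\le b\nu(s)$, and center both parts. The first part has variance at most $b\nu(s)^2$. Its average therefore has absolute mean at most $\nu(s)(2bN_1/a)^{1/2}$. The second part has absolute mean at most
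$$2\,\mathbb E\big[\hat\nu_{N_1}(s)\,\mathbb I\{\hat\nu_{N_1}(s)>b\nu(s)\}\big]=2\Pr(S=s,\ \Gamma_{N_1}>b).$$
Summing over $s$ proves (17).

Take $b=\epsilon gm/N_1$, let $K\to\infty$, and then let $\epsilon\to0$. The left side of (17) tends to zero. Since $r'$ is bounded, $\mathbb E(r'\mid\mathcal M_a,S)\to0$ in $L^2$ as well.

Finally, take $u$ from Lemma 1. Then $\|r-r_u\|\le\eta\sqrt m$, and $r_u/\sqrt m$ has a bounded fourth moment. Clip $r_u/\sqrt m$ and subtract the conditional mean given $S$. This gives a symmetric function bounded by a constant $C_\eta$, conditionally centered, and within $2\eta$ of $r/\sqrt m$ in $L^2$. Hence $\limsup\Delta^{1/2}\le2\eta$ for every $\eta>0$. $\square$

### A.6 Proof of Corollary 1

The block version is the exchange chain with each block regarded as one observation and with local sample size one. Proposition 1 applies to it. The holdout at each time thus consists of i.i.d. blocks with law $P^{\otimes m}$, and Appendix A.3 applies without change.

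For the variance, use Proposition 2 and Appendix A.5 with $\tilde\psi(D)=m^{-1/2}\sum_i\psi(Z_i)$ in place of $\psi$. This function has a bounded fourth moment and yields the same $R_\ell$. Assumption 2 holds with $N_1=1$. The corresponding operator is the projection $\tilde Q=\mathbb E(\cdot\mid S)$, so
$$(I-\alpha\tilde Q)^{-1}=I+(\alpha/\alpha_0)\tilde Q.$$
Since $\|\tilde\psi\|^2=\sigma^2$ and $\|\tilde Q\tilde\psi\|^2=\langle\psi,Q\psi\rangle$, we obtain (5). $\square$

### A.7 Proof of Proposition 3

(i) Take $N_1=m$, so that $\Gamma_m=1/\nu(S)$. If $\mathcal S_0$ is the given set of outcomes, then $\mathbb E\{\Gamma_m\mathbb I(S\in\mathcal S_0)\}\le|\mathcal S_0|=o(g)$. Markov's inequality gives the result.

(ii) Take $N_1=\lceil mH\rceil$. It suffices to show that $\Gamma_{N_1}=O_P(1)$. We use primes for quantities attached to $S'$ and $S''$.

Given all $(Y_i,X_i')$, the vector $\sum_ia_iX_i''/|a|$ has the law of $X''$. Thus $S'$ and $S''$ are independent, and $\Gamma_{N_1}\le\Gamma''_{N_1}/\nu'(S')$. The factor $1/\nu'(S')$ has bounded mean.

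Draw two independent $m$-subsets of the pool, and let $O$ be the size of their intersection. Given the subsets and all $(Y_i,X_i')$, their standardized score vectors are $\varrho$-correlated Gaussian vectors. Here $|\varrho|\le O/(m\tau_0^2)$, with $\tau_0=\min\{\tau,1-\tau\}$. By Gaussian hypercontractivity [15], two such vectors both lie in a set of probability $x$ with probability at most $x^{2/(1+|\varrho|)}\le x^{2-2|\varrho|}$. Averaging this bound controls $\mathbb E\hat\nu''_{N_1}(s)^2$. For each $B>0$ we obtain
$$\mathbb E\big[\Gamma''_{N_1}\mathbb I\{\nu''(S'')\ge e^{-BH}\}\big]\le\mathbb E\exp\Big(\frac{2BHO}{m\tau_0^2}\Big)\le\exp\Big\{\frac{m^2}{N_1}\Big(e^{2BH/(m\tau_0^2)}-1\Big)\Big\}.$$
The second step bounds the hypergeometric moment generating function by the binomial one [8]. Since $H\le m$ and $N_1\ge mH$, the right side is at most $\exp(e^{2B/\tau_0^2})$. The entropy bound gives $\Pr\{\nu''(S'')<e^{-BH}\}\le1/B$. Hence $\Gamma''_{N_1}=O_P(1)$. $\square$

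### A.8 Proof of Proposition 4

The selection is independent of the values $\psi(Z_i)$. Thus $Q\psi=0$ and $V=\sigma^2$.

Choose outcomes $\mathbf s$ along which the length restriction has conditional probability tending to one. Let $u$ equal $\psi$ when the extra covariate lies outside all reported cells, and let $u=0$ otherwise. This function is bounded, and it is centered by independence. The reported cells have total probability at most $n/L\to0$, so $\langle\psi,u\rangle=\|u\|^2=\sigma^2+o(1)$.

Given $\mathbf S=\mathbf s$, the function $u$ vanishes on every local observation. The variable $W$ in Lemma 2 is therefore an i.i.d. sum over the holdout alone. Along a subsequence, the lemma applies with $a=\lim\sigma^2$ and $v=\lim\alpha_0\sigma^2$. Its coverage hypothesis follows from (3). It gives $w\ge z\lim\sigma/\sqrt{\alpha_0}$ for every $w>c\lim\sigma/\sqrt{\alpha_0}$, so $c\ge z$. $\square$

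### A.9 Proof of Theorem 4

By (1),
$$V=2\langle\psi,h\rangle-\alpha_0\|h\|^2-\alpha\|r\|^2/m. \tag{18}$$
Let $\mathcal B=\{|h|>m^{1/4}\}$, so that $P(\mathcal B)\to0$. Pass to a subsequence on which $\operatorname{Var}(h\mid\mathcal B^c)\to a^2$, with $a\ge0$.

Since $h$ is centered and $P(h\mathbb I_{\mathcal B})\to0$, we have $P(h^2\mathbb I_{\mathcal B^c})\to a^2$. Since $P\psi^4$ is bounded, $P(\psi h\mathbb I_{\mathcal B})\to0$. Hence
$$\langle\psi,h\rangle\le\sigma a+o(1),\qquad\|h\|^2\ge a^2+o(1).$$

Now condition on which observations of $D$ lie in $\mathcal B$, and on their values. The remaining $m-o_P(m)$ observations are i.i.d., and $|h|\le m^{1/4}$ on them. By Lindeberg's theorem, the centered conditional law of $m^{-1/2}\sum_ih(Z_i)$ converges in probability to $N(0,a^2)$, together with its second moment. The convergence thus holds in the quadratic Wasserstein distance.

The root of the optimal $M$-point quantization error is translation invariant and 1-Lipschitz in this distance. Conditionally, $\gamma_h(S)$ takes at most $M$ values. Therefore $\|r\|^2/m\ge a^2q_M-o(1)$, and (18) gives
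$$V\le2\sigma a-(\alpha_0+\alpha q_M)a^2+o(1)\le\frac{\sigma^2}{\alpha_0+\alpha q_M}+o(1).$$

For the quantizing rule, the central limit theorem and the fourth moment bound give $\langle\psi,(I-Q)\psi\rangle\le\sigma^2q_M+o(1)$. The Cauchy–Schwarz inequality then yields
$$V\ge\frac{\sigma^4}{\langle\psi,(I-\alpha Q)\psi\rangle}\ge\frac{\sigma^2}{\alpha_0+\alpha q_M}-o(1).\qquad\square$$
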